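# ON THE WEAK CONVERGENCE OF EMPIRICAL PROCESSES IN GENERAL NORMS

Claude

*Autonomous unpublished manuscript*

The Chibisov–O'Reilly theorem is extended from weighted sup-norms to every seminorm $\sup_f|\int f\,dx|$ generated by countably many square integrable functions. The uniform empirical process and the polygonal inverse empirical process each converge to a tight limit if and only if the Gaussian process is tight and an auxiliary process, involving one scale only, tends to zero in mean. Explicit tests follow for lattice norms, for convex variation norms and, in the inverse case, for weights on increments. Partial sums are treated under conditions on the tails.

*AMS 2020 subject classification.* Primary 60F17; secondary 60B12, 62G30.

*Key words and phrases.* Weak convergence, empirical process, quantile process, pregaussian class, stratified sample.

## 1. Introduction.

Draw $n$ independent observations from the uniform law on $[0,1]$. Write $F_n$ for their empirical distribution function and $U_{1n}\le\dots\le U_{nn}$ for their order statistics, with $U_{0n}=0$ and $U_{n+1,n}=1$. Let $Q_n$ be the polygonal function with vertices $(k/(n+1),U_{kn})$. The empirical and inverse empirical processes are

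$$U_n(t)=n^{1/2}(F_n(t)-t),\qquad V_n(t)=n^{1/2}(Q_n(t)-t).\tag{1.1}$$

Their common limit is $W_0(t)=W(t)-tW(1)$, where $W$ is a Wiener process.

Let $q$ be continuous, positive on $(0,1)$, non-decreasing near 0 and non-increasing near 1. Completing work of Chibisov [2], O'Reilly [12] proved that $U_n$ and a step function version of $V_n$ converge in the norm $\sup|x(t)|/q(t)$ exactly when both $q(t)$ and $q(1-t)$ pass the test

$$\int_0^1t^{-1}\exp(-\varepsilon q^2(t)/t)\,dt<\infty\qquad\text{for all }\varepsilon>0.\tag{1.2}$$

Other norms have since been treated one family at a time. The weighted approximations of [3] and [9] sharpened the theory for weighted sup-norms. Weighted $L_p$ norms are treated in [4] and Orlicz norms in [11]. Increments weighted by a function of their length appear in [15], [3] and [10], and Hölder norms for partial sums in [14]. Dudley [5] proved convergence of $U_n$ in $p$-variation for $p>2$, and bounds at the critical exponent are in [6] and [13].

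For $U_n$ there are also abstract results. Alexander [1] settled Vapnik–Červonenkis graph classes. Giné and Zinn [7] and Talagrand [16] characterized Donsker classes by tightness of the Gaussian limit together with conditions on the independent sample over shrinking $L_2$ neighborhoods. We know of no earlier criterion for $V_n$ in a general norm.

The seminorms considered here are all those of the form

$$\|x\|=\sup_{f\in\mathcal F}\Big|\int_0^1f\,dx\Big|,\tag{1.3}$$

where $\mathcal F$ is a countable class of square integrable Borel functions. The choice $f=1_{[0,t]}/q(t)$, $t$ rational, gives the norm of [12]. We call $\mathcal F$ *pregaussian* if $(\int f\,dW_0)_f$ is a tight random element of $\ell^\infty(\mathcal F)$. A sequence of processes *converges in* $\|\cdot\|$ if it converges weakly in $\ell^\infty(\mathcal F)$ to this element and the element is tight.

Two auxiliary processes decide the matter. For $m=2^j$ choose independent points $\xi_k$, uniform on $((k-1)/m,k/m]$, $1\le k\le m$. The empirical process of this stratified sample is

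$$T_j(t)=m^{-1/2}(\#\{k:\xi_k\le t\}-mt).\tag{1.4}$$

Next let $\mathcal D_j$ be the set of intervals $v=[k2^{-j},(k+1)2^{-j})$ in $[0,1]$. The Haar function $\chi_v$ equals $2^{j/2}$ on the left half of $v$, $-2^{j/2}$ on the right half, and 0 elsewhere. With $Y_v+1$ independent standard exponential variables, put

$$L_j(t)=\sum_{v\in\mathcal D_j}Y_v\int_0^t\chi_v(s)\,ds.\tag{1.5}$$

We prove that for every seminorm (1.3)

$$\begin{aligned}V_n\text{ converges}&\iff\mathcal F\text{ is pregaussian and }\lambda_j:=E\|L_j\|\to0,\\ U_n\text{ converges}&\iff\mathcal F\text{ is pregaussian and }\delta_j:=E\|T_j\|\to0.\end{aligned}$$

No entropy, boundedness or monotonicity assumption is made. Both $T_j$ and $L_j$ vanish at the multiples of $2^{-j}$ and consist of independent pieces of height about $2^{-j/2}$. Their norms can therefore often be estimated by inspection.

Section 2 collects the tools. The two criteria are proved in Sections 3 and 4. Section 4 also gives a two-sided estimate for finite samples and shows that convergence of $U_n$ always implies that of $V_n$. Section 5 turns the criteria into explicit tests, the Chibisov–O'Reilly test among them. Section 6 deals with partial sums.

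## 2. Preliminary results.

Write $z(f)=\int f\,dz$, and use $\|z\|=\sup_f|z(f)|$ for any family indexed by $\mathcal F$. A subscript indicates a different class. For $u\in L_2$ let $\|u\|_*=\sup_f|\langle f,u\rangle|$, the norm of the primitive of $u$.

Subtracting a constant from $f$ changes none of $U_n(f)$, $V_n(f)$, $W_0(f)$, $T_j(f)$, $L_j(f)$. Until Section 6 we therefore assume $\int f=0$, so that $W_0(f)=W(f)$. Put

$$G=G(\mathcal F)=E\|W\|,\qquad\mathcal F_\eta=\{f-f':f,f'\in\mathcal F,\ \|f-f'\|_2<\eta\}.$$

The class $\mathcal F$ is pregaussian if and only if it is totally bounded in $L_2$ and $G(\mathcal F_\eta)\to0$ as $\eta\to0$. In that case, processes $X_n$ of finite norm with the right finite-dimensional limits converge if and only if

$$\lim_{\eta\to0}\limsup_{n\to\infty}P\{\|X_n\|_{\mathcal F_\eta}>\varepsilon\}=0\qquad\text{for all }\varepsilon>0.\tag{2.1}$$

If $U_n$ converges, then also $\lim_\eta\limsup_nE\|U_n\|_{\mathcal F_\eta}=0$. For these facts see [18], Section 1.5 and Corollary 2.3.12.

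Below, $\epsilon_k$ are random signs and $g_k$ are standard normal variables, independent of each other and of everything else. The constant $C$ may change from line to line. We use four results from [8] (Lemma 6.3, Section 4.2, Proposition 6.8 and Corollary 3.19).

(a) *Symmetrization.* For independent centered $Z_k$, $\frac12E\|\sum Z_k\|\le E\|\sum\epsilon_kZ_k\|\le2E\|\sum Z_k\|$. Omitting terms does not increase $E\|\sum Z_k\|$.

(b) *Contraction.* For fixed families $a_k$, $E\|\sum\epsilon_kc_ka_k\|$ is non-decreasing in each $|c_k|$. Also $E\|\sum\epsilon_ka_k\|\le(\pi/2)^{1/2}E\|\sum g_ka_k\|$.

(c) *Hoffmann-Jørgensen's inequality.* If sums of independent symmetric terms tend to zero in probability, and the expected largest norm of a term tends to zero, then the sums tend to zero in mean.

(d) *Sudakov's theorem.* The logarithm of the largest size of an $\eta$-separated subset of a pregaussian class is $o(\eta^{-2})$ as $\eta\to0$.

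**PROPOSITION 2.2.** *Let $u_1,u_2,\dots$ be orthonormal. Then $E\|\sum_{i=r}^{r'}g_iu_i\|_*\le G$. If $\mathcal F$ is pregaussian, this expectation tends to zero as $r\to\infty$, uniformly in $r'\ge r$.*

PROOF. Take $g_i=W(u_i)$. Then $\sum g_i\langle f,u_i\rangle$ is a conditional expectation of $W(f)$, and Jensen's inequality gives the bound. For the second assertion choose a finite $\eta$-net in $\mathcal F$. The expected maximum over the net tends to zero by Bessel's inequality, and the remainder is at most $G(\mathcal F_\eta)$. ∎

In the next two lemmas the $Y$'s are any independent, identically distributed variables with mean 0 and variance 1, and $\lambda_j$ is formed from them. Let $H(x)=P\{|Y_1|>x\}$. The first lemma shows that the dyadic quantities $\lambda_j$ control local fluctuations on any grid.

**LEMMA 2.3.** *Let $b\ge1$ and $J\ge0$. Let $u_1,u_2,\dots$ be supported by disjoint subintervals of $[0,1]$ with lengths between $2^{-J}/b$ and $b2^{-J}$. Suppose each $u_k$ has integral zero and total variation on the line at most $b2^{J/2}$. Then*

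$$E\Big\|\sum_kY_ku_k\Big\|_*\le C_b\Lambda_J,\qquad\Lambda_J=\sum_{j\ge0}2^{-|j-J|/2}\lambda_j,\tag{2.4}$$

*where $C_b$ depends only on $b$.*

PROOF. Fix $j$ and put $c_{kv}=\langle u_k,\chi_v\rangle$, $v\in\mathcal D_j$. We claim that all row and column sums of $(|c_{kv}|)$ are at most $A=C_b2^{-|j-J|/2}$.

Let $j\le J$. The primitive $x_k$ of $u_k$ vanishes outside the interior of the $k$th interval, and $|x_k|\le b^22^{-J/2}$. For $v=[s,t)$,

$$c_{kv}=2^{j/2}\{2x_k((s+t)/2)-x_k(s)-x_k(t)\}.$$

At any point at most one $x_k$ is nonzero, and each interval contains at most $2b+1$ multiples of $2^{-j-1}$. The claim follows in this case.

Let $j>J$. Then $|c_{kv}|$ is at most $2^{-j/2}$ times the variation of $u_k$ in the interior of $v$. Since $v$ meets at most $b+2$ of the intervals, the claim follows again.

By the Birkhoff–von Neumann theorem, $(|c_{kv}|/A)$ is a convex combination of 0–1 matrices having at most one 1 in each row and column. Restore the signs of the $c_{kv}$ in each such matrix, and separate its positive from its negative entries. By (a), each of the two resulting sums has expected norm at most $\lambda_j$. Hence $E\|\sum_{k,v}c_{kv}Y_k\chi_v\|_*\le2A\lambda_j$. Summing the Haar expansion of $\sum Y_ku_k$ over $j$ gives (2.4). ∎

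For real $s>0$ let $\varphi_{sk}=s^{1/2}1_{((k-1)/s,\,k/s]}$. Let $S_s$ be the primitive of $\sum_{1\le k\le s}Y_k\varphi_{sk}$, so that $S_s=0$ for $s<1$. For an integer $m$, $S_m$ is the polygonal partial sum process, and

$$S_m(f)=m^{-1/2}\sum_{k=1}^mY_k\bar f_k,\qquad\bar f_k=Ef(\xi_k).$$

Here the $\xi_k$ are as in (1.4), but $m$ need not be a power of 2.

Let $X_i$ be independent uniform variables, $\nu$ a Poisson variable with mean $u$, and $\theta_k$ indicators with mean $p$, all independent. Define

$$R(u)=E\Big\|\sum_{i\le\nu}\epsilon_if(X_i)\Big\|,\qquad R^*(m)=\sup_{0<u\le m}u^{-1/2}R(u),\qquad b_m(p)=E\Big\|\sum_{k\le m}\epsilon_k\theta_kf(\xi_k)\Big\|.$$

The second lemma adapts Le Cam's Poissonization and the multiplier inequality (see [7] and [18], Section 2.9) to a stratified sample.

**LEMMA 2.5.** *For integers $m\ge1$, $0<p\le1$ and $K\ge0$,*

$$\tfrac14R(m)\le m^{1/2}E\|U_m\|\le4R(m),\tag{2.6}$$

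$$b_m(p)\le2R(pm)\le2(pm)^{1/2}R^*(m),\tag{2.7}$$

$$E\|S_m\|\le3KG+4R^*(m)\int_K^\infty H(x)^{1/2}\,dx.\tag{2.8}$$

*The term $3KG$ is absent when $K=0$.*

PROOF. The function $r(k)=E\|\sum_{i\le k}\epsilon_if(X_i)\|$ is non-decreasing and subadditive, so $r(k)\le(1+k/m)r(m)$. When $\nu$ has mean $m$, $P\{\nu\ge m\}\ge\frac12$. Thus $\frac12r(m)\le R(m)\le2r(m)$, and (a) gives (2.6).

A Poisson sample of mean size $pm$ occupies the $m$ cells independently, each with probability $p'=1-e^{-p}\ge p/2$. Keeping only the first point of each occupied cell shows that $b_m(p')\le R(pm)$. An indicator with mean $p'$ can be written $\theta_k\theta_k'$, with $\theta_k'$ independent and of mean $p'/p$. Integrating the $\theta_k'$ inside the norm gives $b_m(p')\ge\frac12b_m(p)$. This proves (2.7).

For (2.8), symmetrize and write

$$|Y_k|=\min(|Y_k|,K)+\int_K^\infty1\{|Y_k|>x\}\,dx.$$

The first part contributes at most $3KG$, by (b) and Proposition 2.2. By Jensen's inequality the second contributes at most $2m^{-1/2}\int_K^\infty b_m(H(x))\,dx$. Now apply (2.7). ∎

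## 3. Inverse empirical process.

**THEOREM 1.** *Let $\|\cdot\|$ be any seminorm (1.3). Then $V_n$ converges in $\|\cdot\|$ if and only if $\mathcal F$ is pregaussian and $\lambda_j\to0$.*

PROOF. Let $Y_k+1$ be standard exponential, $N=n+1$ and $Z_N=\sum_{k\le N}(Y_k+1)$. The uniform spacings have the joint law of the ratios $(Y_k+1)/Z_N$. As $\int f=0$, the family $V_n(f)$ has the law of $(nN)^{1/2}Z_N^{-1}S_N(f)$. The scalar factor tends to 1 in probability, so we may work with $S_N$.

For each $f\in L_2$ we have $\max_k|\langle f,\varphi_{Nk}\rangle|\to0$ and $\sum_k\langle f,\varphi_{Nk}\rangle^2\to\|f\|_2^2$. Lindeberg's theorem therefore gives the finite-dimensional limits.

Two further properties of the $Y_k$ will be used. First, there are an integer $\ell\ge2$ and a constant $K\ge0$ with

$$P\{\ell^{-1/2}|Y_1+\dots+Y_\ell|>K+x/8\}\le H(x)\qquad\text{for all }x\ge0.\tag{3.1}$$

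Indeed, for $\ell=256$ the left side is at most $e^{-8K-x}E\exp(|Y_1+\dots+Y_\ell|/2)$, while $H(x)\ge e^{-1-x}$. Second, since $H(x)=e^{-1-x}$ for $x\ge1$,

$$\int_x^\infty H(y)\,dy\le CxH(x)\qquad\text{for all large }x.\tag{3.2}$$

*Sufficiency.* Put $M(s)=E\|S_s\|$, and let $2^J\le s<2^{J+1}$, $J\ge0$. Group the indices $k\le s$ into $\lfloor s/\ell\rfloor$ consecutive blocks of length $\ell$. Fewer than $\ell$ indices remain. By Proposition 2.2 they contribute at most $2\ell G$ to $M(s)$.

For $k$ in block $i$ set $u_k=\varphi_{sk}-\ell^{-1/2}\varphi_{s/\ell,i}$. Let $\bar Y_i$ be $\ell^{-1/2}$ times the sum of the $Y_k$ in that block. Summing over the complete blocks,

$$\sum_kY_k\varphi_{sk}=\sum_kY_ku_k+\sum_i\bar Y_i\varphi_{s/\ell,i}.\tag{3.3}$$

Each $u_k$ has integral zero and variation at most $4s^{1/2}$. For $k$ in one residue class modulo $\ell$, the $u_k$ are supported by disjoint intervals of length $\ell/s$. Lemma 2.3 bounds the expected norm of the first sum on the right of (3.3) by $C\Lambda_J$.

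By (3.1), $|\bar Y_i|$ is stochastically smaller than $K+|Y_i|/8$. Hence (a), (b) and Proposition 2.2 bound the expected norm of the second sum by

$$2K\,E\Big\|\sum_i\epsilon_i\varphi_{s/\ell,i}\Big\|_*+\tfrac14E\Big\|\sum_i\epsilon_iY_i\varphi_{s/\ell,i}\Big\|_*\le3KG+\tfrac12M(s/\ell).$$

We have shown that

$$M(s)\le C(G+\Lambda_J)+\tfrac12M(s/\ell),\tag{3.4}$$

with $C$ independent of the class.

A pregaussian class is bounded in $L_2$, so every $\lambda_j$ is finite. If also $\lambda_j\to0$, then $\Lambda_J$ is bounded and tends to zero. Since $M(s)=0$ for $s<1$, iteration of (3.4) shows that $M$ is bounded. Taking upper limits in (3.4) then gives $\limsup_sM(s)\le2CG$.

The same argument applies to $\mathcal F_\eta$, whose $\lambda_j$ are at most twice those of $\mathcal F$. Thus

$$\limsup_NE\|S_N\|_{\mathcal F_\eta}\le2CG(\mathcal F_\eta),$$

and (2.1) follows.

*Necessity.* Suppose $S_N$ converges, so that $\mathcal F$ is pregaussian. Take $N=2^{j+1}$, and form $S_N'$ by interchanging $Y_{2k-1}$ and $Y_{2k}$ for every $k$. After relabelling, $D_j=2^{-1/2}(S_N-S_N')$ is the primitive of $\sum_{v\in\mathcal D_j}(Y_v-Y_v')\chi_v$, where the $Y_v'$ are independent copies of the $Y_v$.

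Since $S_N'$ has the law of $S_N$, the processes $D_j$ satisfy (2.1). For each $f$,

$$ED_j(f)^2=2\sum_{v\in\mathcal D_j}\langle f,\chi_v\rangle^2\to0.$$

As $\mathcal F$ is totally bounded, $\|D_j\|\to0$ in probability.

It remains to pass to expectations. Let $a_v=\|\chi_v\|_*$. By Proposition 2.2, $\max_{v\in\mathcal D_j}a_v\to0$. By Lévy's inequality, $\max_va_v|Y_v-Y_v'|\to0$ in probability. Chebyshev's inequality gives $P\{|Y_v-Y_v'|>x\}\ge\frac34H(x+2)$. Independence now yields $\sum_{v\in\mathcal D_j}H(\varepsilon/a_v)\to0$ for every $\varepsilon>0$. By (3.2), for large $j$,

$$E\max_{v\in\mathcal D_j}a_v|Y_v|\le\varepsilon+\sum_va_v\int_{\varepsilon/a_v}^\infty H(y)\,dy\le\varepsilon+C\varepsilon\sum_vH(\varepsilon/a_v).$$

So the expected largest term of $D_j$ tends to zero, and (c) gives $E\|D_j\|\to0$. Finally $\lambda_j\le E\|D_j\|$ by (a). ∎

REMARK 1. Requiring a tight limit is no restriction here. If $\|W_0\|$ is finite, all the $V_n$ lie in one separable closed subspace of $\ell^\infty(\mathcal F)$. Convergence of the expectations of bounded continuous measurable functionals, applied to the truncated distance from this subspace, forces $W_0$ to lie in it too.

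## 4. The empirical process.

Let $W^j$ be the polygonal interpolation of $W$ at the multiples of $2^{-j}$, and put $G_j=E\|W^j\|$. By Jensen's inequality $G_j\le G_{j+1}\le G$.

**THEOREM 2.** *Let $\|\cdot\|$ be any seminorm (1.3). Then $U_n$ converges in $\|\cdot\|$ if and only if $\mathcal F$ is pregaussian and $\delta_j\to0$. Whether or not it converges, for every $J\ge0$,*

$$C^{-1}\Big(G_J+\max_{j\le J}\delta_j\Big)\le\max_{n\le2^J}E\|U_n\|\le C\Big(G_J+\max_{j\le J}\delta_j\Big),\tag{4.1}$$

*where $C$ is an absolute constant.*

PROOF. We begin with (4.1). Since $\delta_0=E\|U_1\|$, we may assume $\delta_0<\infty$. Then $R(u)\le u\delta_0$, so $R^*$ is finite. As $R$ is non-decreasing,

$$R^*(2^J)\le\max\Big\{\delta_0,\ 2^{1/2}\max_{j\le J}2^{-j/2}R(2^j)\Big\}.\tag{4.2}$$

By (2.6) and (4.2), the middle term of (4.1) is within absolute factors of $R^*(2^J)$.

Let $m=2^j$. We have $T_j(f)=m^{-1/2}\sum_k(f(\xi_k)-\bar f_k)$. Symmetrization with an independent copy and (2.7) give

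$$\delta_j\le2m^{-1/2}b_m(1)\le4m^{-1/2}R(m).\tag{4.3}$$

Taking normal $Y_k$ and $K=0$ in (2.8) gives $G_J\le CR^*(2^J)$. This proves the left half of (4.1).

For the right half write $f(\xi_k)=(f(\xi_k)-\bar f_k)+\bar f_k$. By (a) and (b),

$$b_m(p)\le b_m(1)\le2m^{1/2}(\delta_j+G_j).\tag{4.4}$$

Now divide a Poisson sample of mean size $m$ into layers. The $i$th layer consists of the $i$th point of each cell having at least $i$ points. The cells contribute to this layer independently, each with probability $p_i\le1/i!$. Therefore $R(m)\le\sum_{i\ge1}b_m(p_i)$. Use (4.4) for the first $K$ layers and (2.7) for the others. With $\tau_K=\sum_{i>K}(i!)^{-1/2}$, this gives

$$m^{-1/2}R(m)\le2K(\delta_j+G_j)+2\tau_KR^*(m).\tag{4.5}$$

Choose $K$ so that $2^{3/2}\tau_K\le\frac12$, and insert (4.5) in (4.2). The term in $R^*(2^J)$ can be absorbed on the left, and (4.1) follows.

*Sufficiency.* Suppose $\mathcal F$ is pregaussian and $\delta_j\to0$. Fix $j$ with $\delta_j<\infty$. By (a), every $E\|f(\xi_k)-\bar f_k\|$ is finite. Since $\mathcal F$ is bounded in $L_2$, it follows that $\delta_0=m^{-1}\sum_kE\|f(\xi_k)\|$ is finite. So is every $\delta_i\le2^{i/2}\delta_0$. By (4.1), $R^*(\infty)=\sup_mR^*(m)$ is finite.

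Apply (4.5) to $\mathcal F_\eta$, with $2^{j-1}<n\le2^j$. Together with (2.6) this gives

$$\limsup_nE\|U_n\|_{\mathcal F_\eta}\le CKG(\mathcal F_\eta)+C\tau_KR^*(\infty).$$

Let $\eta\to0$ and then $K\to\infty$ to obtain (2.1).

*Necessity.* For each $f$, $ET_j(f)^2$ is the squared $L_2$ distance from $f$ to the step function of its cell averages, and so tends to zero. Use this on a finite $\eta$-net, and apply (4.3) and (2.6) to $\mathcal F_\eta$. The result is

$$\limsup_j\delta_j\le16\limsup_nE\|U_n\|_{\mathcal F_\eta}.$$

If $U_n$ converges, the right side tends to zero with $\eta$. ∎

**COROLLARY 4.6.** *If $U_n$ converges in a seminorm (1.3), so does $V_n$.*

PROOF. We have just seen that $R^*(\infty)<\infty$. By (2.8),

$$E\|S_N\|_{\mathcal F_\eta}\le3KG(\mathcal F_\eta)+8R^*(\infty)\int_K^\infty H(x)^{1/2}\,dx.$$

Let $\eta\to0$ and then $K\to\infty$. ∎

REMARK 2. Clearly $\|T_j\|\le2^{-j/2}\sup_f\sum_{v\in\mathcal D_j}\operatorname{osc}(f,v)$ almost surely. If this nonrandom bound tends to zero, both processes converge as soon as $\mathcal F$ is pregaussian.

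REMARK 3. The proof of Theorem 2 does not use the order of $[0,1]$. It applies on any probability space with nested partitions into $2^j$ equally likely cells that generate the $\sigma$-field. The unit cube in any dimension is an example.

## 5. Particular norms.

Let $\mathcal M$ be a countable family of finite measures with compact supports in $(0,1)$. We call

$$\|x\|=\sup_{\mu\in\mathcal M}\int|x|\,d\mu\tag{5.1}$$

a *lattice norm*. Weighted sup-norms, $L_p$ norms with $p\ge1$ and Orlicz norms are of this kind. To obtain the form (1.3), take $f(s)=\int_{[s,1)}\phi\,d\mu$, where $\phi$ runs through a countable $L_1(\mu)$-dense subset of $\{|\phi|\le1\}$. Put $\bar t=\min(t,1-t)$ and

$$A_i=\{t:2^{-i-1}<\bar t\le2^{-i}\},\qquad\gamma_r=E\Big\|\sum_{i\ge r}g_i2^{-i/2}1_{A_i}\Big\|,\qquad i,r\ge1.$$

**THEOREM 3.** *In a lattice norm, each of $U_n$ and $V_n$ converges if and only if $\gamma_1<\infty$ and $\gamma_r\to0$.*

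PROOF. Suppose $\mathcal F$ is pregaussian. Take a Lipschitz function $y\ge0$ which equals 1 on $[\frac12,1]$ and vanishes off $(\frac14,2)$. Set $y_i(t)=2^{-i/2}y(2^i\bar t)$. Then $y_i\ge2^{-i/2}1_{A_i}$ and $0<\|y_i'\|_2\le C$, so each $\|1_{A_i}\|$ is finite. For $i$ in one residue class modulo 3 the $y_i$ do not overlap. Apply Proposition 2.2 to $y_i'/\|y_i'\|_2$ in each class. Monotonicity of the norm and monotone convergence give $\gamma_1<\infty$ and $\gamma_r\to0$.

Conversely, assume this condition. Let $\zeta_k$ be $2^{k/2}$ times the sum of the oscillations of $W$ on $[2^{-k-1},2^{-k}]$ and on its reflection about $\frac12$. The $\zeta_k$ are independent and stochastically smaller than $C(1+|g_1|)$, and

$$2^{i/2}\sup_{A_i}|W_0|\le\sum_{d\ge0}2^{-d/2}\zeta_{i+d}+|W(1)|.$$

Treat each $d$ separately, using monotonicity and Jensen's inequality. This gives $E\|W_01_{\{\bar t\le2^{-r}\}}\|\le C\gamma_r\to0$. On $\{\bar t>2^{-r}\}$ the norm is at most a multiple of the sup-norm, in which $W_0$ is tight. A limit in probability of tight elements is tight, so $\mathcal F$ is pregaussian.

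The numbers $e_i=2^{-i/2}\|1_{A_i}\|\le2\gamma_i$ are finite and tend to zero, and

$$\|x\|\le\sum_ie_i2^{i/2}\sup_{A_i}|x|.\tag{5.2}$$

Always $|T_j|\le2^{-j/2}$. For $i\ge j$ only the two end cells matter, and $E\sup_{A_i}|T_j|\le4\cdot2^{j/2-i}$. Hence $\delta_j\le4\sum_ie_i2^{-|i-j|/2}\to0$. Theorem 2 and Corollary 4.6 complete the proof. ∎

For the norm $\sup|x|/q$ we have $\gamma_r=E\sup_{i\ge r}e_i|g_i|$, with $1/e_i=2^{i/2}\inf_{A_i}q$. The condition becomes $\sum_i\exp(-\varepsilon/e_i^2)<\infty$ for all $\varepsilon>0$. When $q$ is monotone near the endpoints, this is (1.2) at both ends. For $L_p(\mu)$ the condition becomes $\int\bar t^{\,p/2}d\mu<\infty$, as in [4].

REMARK 4. The step version of [12] is $V_n^*(t)=n^{1/2}(U_{kn}-t)$ for $k\le Nt<k+1$, $N=n+1$. On the last cell replace $U_{nn}$ by 1; some such change is needed when $q(1)=0$. The largest of $r$ given spacings has mean at most $Cr^{1/4}/N$, by fourth moments. On the end cells $V_n-V_n^*$ is proportional to $\bar t$. So (5.2) gives

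$$E\|V_n-V_n^*\|\le C\sum_ie_i\min(N2^{-i},2^i/N)^{1/4},$$

and Theorem 3 holds for $V_n^*$ as well.

We next put a weight on every increment. Say that a pair $s<t$ *belongs to* $v\in\mathcal D_j$ if $s\in v$ and $2^{-j-1}<t-s\le2^{-j}$. Then $[s,t]$ lies in $v^+$, the closure of the union of $v$ and its right neighbor, if there is one. By the reflection principle, the oscillation $\omega_v$ of $W$ on $v^+$ satisfies

$$P\{\omega_v>x2^{-j/2}\}\le2e^{-x^2/16}.\tag{5.3}$$

Let $q(s,t)\in(0,\infty]$ be any function of the pairs with $0<t-s\le\frac12$, and put

$$\|x\|=\sup|x(t)-x(s)|/q(s,t).\tag{5.4}$$

For continuous $x$ a countable dense subset of the graph of $1/q$ suffices, so (5.4) has the form (1.3). For $v\in\mathcal D_j$, $j\ge1$, let $h_v$ be the infimum of $q(s,t)(t-s)^{-1/2}$ over the pairs belonging to $v$.

**THEOREM 4.** *Suppose every $h_v$ is positive. Then $V_n$ converges in (5.4) if and only if, for all $\varepsilon>0$,*

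$$\sum_{j\ge1}\sum_{v\in\mathcal D_j}\exp(-\varepsilon h_v^2)<\infty\qquad\text{and}\qquad\lim_{j\to\infty}\sum_{v\in\mathcal D_j}\exp(-\varepsilon h_v)=0.\tag{5.5}$$

PROOF. Assume (5.5). Then $\min_{v\in\mathcal D_j}h_v\to\infty$, so $h_0=\inf_vh_v>0$. By (5.3) and the Borel–Cantelli lemma, the supremum of $|W_0(t)-W_0(s)|/q(s,t)$ over $t-s\le2^{-r}$ tends to zero almost surely as $r\to\infty$. On the remaining pairs $1/q$ is bounded. As in Theorem 3, $\mathcal F$ is pregaussian.

Let a pair belong to $v\in\mathcal D_i$, and put $d=|i-j|$. Using the heights of the pieces of $L_j$ if $i\le j$, and their slopes if $i>j$, we find

$$|L_j(t)-L_j(s)|/q(s,t)\le a\max_w|Y_w|,\qquad a=2^{1-d/2}/h_v.$$

Here $w$ runs over the at most $2^{d+1}$ members of $\mathcal D_j$ that overlap $v^+$. Now $E(a|Y_w|-\varepsilon)^+\le ae^{1-\varepsilon/a}$ and $1/a\ge(h_v+2^{d/2}h_0)/4$. Therefore

$$\lambda_j\le\varepsilon+C(\varepsilon,h_0)\sum_i2^{-|i-j|}\sum_{v\in\mathcal D_i}\exp(-\varepsilon h_v/4).$$

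So $\lambda_j\to0$, and Theorem 1 applies.

Conversely, suppose $V_n$ converges. For each $v$ with $h_v<\infty$ choose a pair belonging to $v$ with $q(s,t)\le2h_v(t-s)^{1/2}$. We may assume that $f_v=(1_{(s,t]}-(t-s))/q(s,t)$ lies in $\mathcal F$. Its $L_2$ norm is between $1/(3h_v)$ and $1/h_v$.

Two of these functions have correlation above $\frac12$ only if their intervals meet and have lengths within a factor 16. For a given $v$ this leaves at most $C$ possibilities. Hence a fixed proportion of the $f_v$ with $h_v\le x$ are at mutual distances at least $1/(3x)$. By (d), $\#\{v:h_v\le x\}\le\exp(o(x^2))$. This gives the first half of (5.5).

Now take $N=2^{j+2}$, and let $\Delta_v=(S_N(t)-S_N(s))/q(s,t)$ for the pair chosen for $v\in\mathcal D_j$. Both $\|f_v\|_2$ and $(t-s)/q(s,t)$ tend to zero uniformly in $v\in\mathcal D_j$. By (2.1), $\max_v|\Delta_v|\to0$ in probability.

Each interval $(s,t]$ contains a whole cell of length $1/N$. So $N^{1/2}q(s,t)\Delta_v$ is the sum of one $Y_k$ and an independent centered variable of variance at most 4. Since $N^{1/2}q(s,t)\le4h_v$,

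$$P\{\Delta_v>\varepsilon\}\ge\tfrac34\exp(-5-4\varepsilon h_v).$$

The $\Delta_v$ for alternate $v\in\mathcal D_j$ are independent. Hence the sum of these probabilities tends to zero, which is the second half of (5.5). ∎

REMARK 5. The norm of [12] uses only the pairs $(0,t)$ and $(t,1)$. Then boundedly many $h_v$ are finite at each level, and the second half of (5.5) follows from the first. In general it does not. For $q(s,t)=(t-s)^{1/2}|\log(t-s)|^\alpha$ the first half says $\alpha>\frac12$ and the second says $\alpha>1$, in agreement with [14]. For $\alpha>1$, $V_n$ converges while $U_n$ has infinite norm. Thus the conditions on $\lambda_j$ and $\delta_j$ cannot be dropped, and Corollary 4.6 has no converse.

Finally let $\psi$ be convex and strictly increasing on $[0,\infty)$, with $\psi(0)=0$. Define

$$\operatorname{var}(x)=\sup\sum_i\psi(|x(t_i)-x(t_{i-1})|),\qquad\|x\|=\inf\{a>0:\operatorname{var}(x/a)\le1\},\tag{5.6}$$

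the supremum being over finite partitions of $[0,1]$. Rational partitions suffice for right continuous $x$, so finite-dimensional duality gives the form (1.3).

**THEOREM 5.** *Each of $U_n$ and $V_n$ converges in the $\psi$-variation norm (5.6) if and only if $q=\psi^{-1}$ satisfies (1.2).*

PROOF. The Gaussian part follows the method of Taylor [17], who treated $\psi(u)=u^2/\log\log(1/u)$. Put $h_j=2^{j/2}q(2^{-j})$. Since $q$ increases, (1.2) is equivalent to $\sum_j\exp(-\varepsilon h_j^2)<\infty$ for all $\varepsilon>0$.

Let $\operatorname{var}_J$ denote the supremum in (5.6) over partitions containing all multiples of $2^{-J}$. If $x$ vanishes at these points, split each interval of a partition at the first and last of them that it contains. Convexity then gives

$$\operatorname{var}(x/2)\le\operatorname{var}_J(x).\tag{5.7}$$

Put $B_J=W-W^J$. Since $\psi$ is superadditive, $\operatorname{var}_J(W^J/a)\le\operatorname{var}_J(W/a)$. By (5.7) and convexity,

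$$\operatorname{var}(B_J/(4a))\le\operatorname{var}_J(W/a).\tag{5.8}$$

Assume (1.2). Then $h_j\to\infty$, so $\psi(u)\le u^2$ for small $u$. Fix $a>0$. In any partition, the intervals with $|W(t)-W(s)|\le aq(t-s)$ contribute at most 1 to $\operatorname{var}_J(W/a)$. At most two intervals of a partition belong to a given $v$. So, with probability tending to one as $J\to\infty$,

$$\operatorname{var}_J(W/a)\le1+2a^{-2}\sum_{j\ge J}\sum_{v\in\mathcal D_j}\omega_v^2\,1\{\omega_v>aq(2^{-j-1})\}.$$

By (5.3) the double sum has mean at most $C\sum_{j>J}\exp(-a^2h_j^2/64)$, which tends to zero. By (5.8), $P\{\|B_J\|>8a\}\to0$. Thus $W_0$ is a limit in probability of the finite-dimensional elements $W_0-B_J$, and $\mathcal F$ is pregaussian.

The total variation of $T_j$ on each cell is $2^{1-j/2}$. Therefore $\operatorname{var}_j(h_jT_j/2)\le2^j\psi(q(2^{-j}))=1$, and (5.7) gives $\delta_j\le4/h_j\to0$. Theorem 2 and Corollary 4.6 show that both processes converge.

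Now suppose (1.2) fails. For continuous non-decreasing $q$, (1.2) is equivalent to $W(t)/q(t)\to0$ almost surely as $t\downarrow0$ ([12], Proposition 2.1). By the zero-one law there is an $a>0$ with $\limsup_{t\downarrow0}|W(t)|/q(t)>a$ almost surely.

Near a point $s$ interior to a cell, the increments of $B_J$ have a law absolutely continuous with respect to Wiener measure. By Fubini's theorem, almost surely, almost every $s$ is the left end of arbitrarily short intervals $[s,t]$ with

$$\psi(|B_J(t)-B_J(s)|/a)>t-s.$$

Vitali's theorem provides finitely many disjoint such intervals of total length above $\frac12$. Hence $\operatorname{var}(2B_J/a)>1$, and $\|B_J\|\ge a/2$ almost surely for every $J$. For a pregaussian class, Proposition 2.2 applied to the Haar functions would give $E\|B_J\|\to0$. So $\mathcal F$ is not pregaussian, and neither process converges. ∎

## 6. Partial sum processes.

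Let the $Y_k$ now be independent and identically distributed with mean 0 and variance 1. Form $S_n$, $\lambda_j$ and $H$ from them. The members of $\mathcal F$ are no longer centered, and the limit of $S_n$ is $W$.

**THEOREM 6.** *Let $\|\cdot\|$ be any seminorm (1.3).*

(i) *Suppose (3.1) holds for some $\ell\ge2$ and $K\ge0$. Then $S_n$ converges to $W$ if and only if $W$ is tight in $\ell^\infty(\mathcal F)$ and $\lambda_j\to0$.*

(ii) *Suppose $\int_0^\infty H(x)^{1/2}dx<\infty$ and $\sup_f|\int f|<\infty$. If $U_n$ converges, then $S_n$ converges to $W$.*

PROOF. The part of the proof of Theorem 1 that concerns $S_N$ does not use centering of $\mathcal F$. Besides the first two moments, it uses only (3.1) and (3.2). For (i) it is thus enough to deduce (3.2) from (3.1).

Choose $a$ with $P\{|Y_2+\dots+Y_\ell|\le a\}\ge0.95$. By Bonferroni's inequality, for large $y$,

$$P\{|Y_1+\dots+Y_\ell|>y\}\ge0.95\,\ell H(y+a)-\ell^2H(y+a)^2\ge0.9\,\ell H(y+a).$$

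Take $y=\ell^{1/2}(K+x/8)$. Then (3.1) gives $H(\ell^{1/2}x)\le H(x)/(0.9\,\ell)$ for large $x$. Since $0.9\,\ell>\ell^{1/2}$, summing over the intervals $[\ell^{i/2}x,\ell^{(i+1)/2}x]$ proves (3.2).

For (ii) write $S_n(f)=S_n(f-\int f)+S_n(1)\int f$. The first term satisfies (2.1) by the proof of Corollary 4.6. The second is a tight sequence in a one-dimensional subspace of $\ell^\infty(\mathcal F)$. The finite-dimensional limits were found in Section 3. ∎

Condition (3.1) holds for bounded summands. It also holds if $H$ varies regularly with index $-p<-2$. In that case $P\{|Y_1|+\dots+|Y_\ell|>y\}\sim\ell H(y)$, and it suffices to choose $\ell$ with $8^p\ell^{1-p/2}<1$ and then $K$ large. The integral in (ii) is finite whenever some moment of order greater than two is finite. Hence (ii) and Theorem 3 contain the convergence that [12] proves under a third moment.
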